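# A Fourth-Root Threshold for the Effective Convergence Rate of Gibbs Sampling on Dual Normal Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the vertex variables of the dual Gibbs sampler for a thin-membrane Gaussian model become a sample from their target distribution. Khodabandeh and Molkaraie assigned these variables an effective convergence rate set by the algebraic connectivity $\lambda_2$. For the sampler started at the mode on an expander with $n$ vertices and no near-bridges, we show that the answer changes at the coupling strength $s/\sigma=n^{1/4}$. Above this threshold, $O(\ln n/\lambda_2)$ sweeps suffice. At the threshold, the total variation distance stalls strictly between 0 and 1. Below it, for $s\ge2\sigma$, there is a cutoff whose location is almost independent of the graph. On well-connected graphs, one explicit formula covers all three regimes. We also show that the effective rate is not in general the geometric rate of the covariance. It remains valid for time averages, and on edge-transitive graphs a tuned random start restores it for the covariance.

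## I. Introduction

We consider random-sweep Gibbs sampling on the dual normal factor graph [2] of a homogeneous thin-membrane model. The model has vertex variance $s^2$ and edge variance $\sigma^2$, and lives on a graph with $n$ vertices. The sampler updates edge variables $\tilde{\mathbf Y}$, while inference uses only the vertex variables $\tilde{\mathbf X}=B\tilde{\mathbf Y}$.

Khodabandeh and Molkaraie [1] proved that $\tilde{\mathbf Y}$ converges at a universal rate, with its slowest modes in the cycle space. Since $B$ annihilates that space, they concluded in [1, Proposition 5] that all statistics of $\tilde{\mathbf X}$ converge at a faster effective rate, determined by $\lambda_2$. This suggests a question: how many sweeps are needed before $\tilde{\mathbf X}$ itself can be used as a sample?

The effective rate is correct for the mean of $\tilde{\mathbf X}$. However, each update also passes a small multiple of the current edge value to the vertices. The contribution of the cycle space vanishes on average, but its square does not. Until the cycle space has warmed up, each of the $n-1$ vertex modes lacks a fraction of order $\sigma^2/s^2$ of its variance. Such a deficit should be detectable when it exceeds $n^{-1/2}$.

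We prove that $s/\sigma=n^{1/4}$ is indeed the threshold (Proposition 6). If $\lambda_2\gg\ln n$ and $s\ge2\sigma$, then after an initial $O(\ln n/\lambda_2)$ sweeps the total variation distance at sweep $t$ is

$$
\operatorname{erf}\Big(\frac{\sqrt n}{8}\,\frac{\sigma^2}{\sigma^2+s^2}\exp\Big(-\frac{\sigma^2t}{\sigma^2+s^2}\Big)\Big)+o(1),\tag{1}
$$

whatever the graph (Proposition 7).

The spectral results of [3], [4] and the entropy contraction of [5] concern the whole chain, and here give only the slow universal rate. Faster convergence of particular functions of a chain is studied in [6], [7]. Cutoff for the full state has been proved for the free field [8], [9] and for Langevin algorithms with Gaussian targets [10]. Our process $\tilde{\mathbf X}$ is not Markov, and it can be mixed while most edges have never been updated.

As in [8], [9], we condition on the update sequence, which gives a mixture of Gaussian laws. We control the mixture through a determinant inequality and two norm bounds for products of random projections.

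Matrices are denoted by uppercase letters. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Limits are taken as $n\to\infty$, and the graph, $s$, $\sigma$, and $t$ may all depend on $n$.

Section II describes the model, and Section III expresses the sampler through projections. Sections IV and V treat convergence of the covariance and of the distribution. The threshold is derived in Section VI. Section VII gives two settings in which the effective rate is recovered, and Section VIII lists open problems. The norm bounds are proved in the appendices.

## II. The Model

Let $G=(\mathcal V,\mathcal E)$ be simple and connected, with $n\ge5$ vertices and $m\ge n$ edges. Let $B$ be an oriented incidence matrix, and let $\lambda_2$ be the smallest nonzero eigenvalue of $BB^\intercal$. The dual model of [1] is

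$$
\tilde{\mathbf Y}\sim\mathcal N(0,R^{-1}),\qquad R=\sigma^2I+s^2B^\intercal B,\qquad \tilde{\mathbf X}=B\tilde{\mathbf Y}.
$$

An update resamples a uniformly chosen edge from its conditional law. A sweep consists of $m$ updates, and we always write $N=mt$ for the number of updates in $t$ sweeps. Except in Section VII, the sampler starts at the mode $\tilde{\mathbf y}=0$.

Define

$$
\epsilon=\frac{\sigma^2}{\sigma^2+2s^2},\qquad
\gamma=\frac{\sigma^2+s^2\lambda_2}{\sigma^2+2s^2},\qquad
g=\frac{\sigma^2}{\sigma^2+s^2}=\frac{2\epsilon}{1+\epsilon}.
$$

The universal and effective rates of [1] are $r_{\mathrm d}=(1-\epsilon/m)^m$ and $r^{\mathrm{eff}}_{\mathrm d}=(1-\gamma/m)^m$. The burn-in suggested by the effective rate is

$$
t_0=\frac{2\ln n}{\gamma}.
$$

Let $\Pi$ and $\Pi_0=I-\Pi$ be the orthogonal projections onto the cut space and the cycle space. The effective resistance of an edge is $\rho_e=\Pi_{ee}$. We put

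$$
\theta=1-\max_e\rho_e,
$$

which is positive exactly when $G$ has no bridge.

**Example 1.** Since $\rho_e\le2/\lambda_2$, we have $\theta\ge1-2/\lambda_2$. On an edge-transitive graph, $\theta=1-(n-1)/m$. Thus $\theta$ is bounded away from zero on complete graphs, balanced complete bipartite graphs, square tori, and hypercubes. By the value of $\lambda_2$ in [1, Table I], the same holds with high probability on random $k$-regular graphs with $k\ge7$.

We denote by $d(t)$ the total variation distance between the law of $\tilde{\mathbf X}$ after $t$ sweeps and its stationary law.

## III. Gibbs Sampling as a Product of Projections

The matrix $H=R/(\sigma^2+2s^2)$ has unit diagonal. It equals $\epsilon I$ on the cycle space, and its smallest eigenvalue on the cut space is $\gamma$. Taking the trace gives $\epsilon<\gamma\le m/(n-1)$.

Let $u_e$ be column $e$ of $H^{1/2}$, and let $P_e=I-u_eu_e^\intercal$. Then $|u_e|=1$ and $\sum_eu_eu_e^\intercal=H$. In the coordinates $z=R^{1/2}\tilde{\mathbf y}$, the target is $\mathcal N(0,I)$, and an update of $e$ is

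$$
z\leftarrow P_ez+\zeta u_e,\qquad \zeta\sim\mathcal N(0,1).
$$

Let $e_1,e_2,\dots$ be the chosen edges, and put $M_N=P_{e_N}\cdots P_{e_1}$. By induction, the state given these edges has law $\mathcal N(0,I-M_NM_N^\intercal)$.

Let the columns of $U\in\mathbb R^{m\times(n-1)}$ be an orthonormal basis of the cut space. Then $\xi=U^\intercal z$ and $\tilde{\mathbf X}$ determine each other linearly, and the target law of $\xi$ is $\mathcal N(0,I)$. Define

$$
W_j=M_jU,\qquad D_j=W_j^\intercal W_j,\qquad \bar D_j=\mathbb ED_j.
$$

Since $M_N^\intercal$ and $M_N$ have the same law,

$$
\text{the law of }\xi\text{ after }N\text{ updates is the mixture }\ \mathbb E\,\mathcal N(0,I-D_N).\tag{2}
$$

The relative covariance error of $\tilde{\mathbf X}$ is therefore $\Delta(t)=\|\bar D_N\|_{\mathrm F}$.

Write $\mathbb E_j$ for expectation given $e_1,\dots,e_j$, and let $w_j=W_{j-1}^\intercal u_{e_j}$. Then

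$$
D_0=I,\qquad D_j=D_{j-1}-w_jw_j^\intercal,\qquad \mathbb E_{j-1}w_jw_j^\intercal=\tfrac1mW_{j-1}^\intercal HW_{j-1}.\tag{3}
$$

Second moments evolve by the map $\mathcal T(S)=\frac1m\sum_eP_eSP_e$, which is familiar from the randomized Kaczmarz method [11]. This map preserves $\preceq$, and $\bar D_N=U^\intercal\mathcal T^N(I)U$. We write $\mathcal T(S)=S-\mathcal K(S)/m$, where

$$
\mathcal K(S)=HS+SH-\sum_e(u_e^\intercal Su_e)u_eu_e^\intercal.\tag{4}
$$

From $u_e^\intercal H^{-1}u_e=1$ and $u_e^\intercal\Pi_0u_e=\epsilon(1-\rho_e)$, we obtain

$$
\mathcal K(I)=H,\qquad \mathcal K(I+H^{-1})=2I,\qquad
\mathcal K(\Pi_0)=2\epsilon\Pi_0-\epsilon\sum_e(1-\rho_e)u_eu_e^\intercal.\tag{5}
$$

In particular $\mathcal T(I)\preceq(1-\epsilon/m)I$. Hence $\mathcal T^N(I)$ is decreasing in $N$, and

$$
\Delta(t+h)\le e^{-\epsilon h}\Delta(t).\tag{6}
$$

## IV. Convergence of the Covariance

**Proposition 1.** For all $G$, $s$, $\sigma$, and $t$,

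$$
\bar D_N\succeq\frac{\epsilon\theta}{1+\epsilon\theta}\Big(1-\frac{2\epsilon}{(1+\epsilon\theta)m}\Big)^NI,\tag{7}
$$

$$
\bar D_N\preceq\min\big\{\epsilon+e^{-\gamma t},\ (1+\gamma^{-1})e^{-gt}\big\}\,I.\tag{8}
$$

If $\gamma\ge4\epsilon$, then also

$$
\bar D_N\preceq\Big(\frac g2\Big(1+\frac{12\epsilon}{\gamma}\Big)e^{-g(1-4\epsilon^2/\gamma)t}+e^{-\gamma t}\Big)I.\tag{9}
$$

**Proof.** Let $J=\Pi_0+\epsilon\theta I$. By (5),

$$
\mathcal K(J)\preceq2\epsilon\Pi_0\preceq\frac{2\epsilon}{1+\epsilon\theta}J.
$$

Iterate the resulting lower bound on $\mathcal T(J)$. Since $J\preceq(1+\epsilon\theta)I$ and $U^\intercal JU=\epsilon\theta I$, this gives (7).

Next let $J'=I+H^{-1}$, so that $I\preceq J'\preceq(2/g)I$. By (5), $\mathcal T(J')\preceq(1-g/m)J'$. Since $U^\intercal J'U\preceq(1+\gamma^{-1})I$, the second bound in (8) follows.

Let $Z_j=U^\intercal\mathcal T^j(I+\Pi_0/\epsilon)U$, so that $Z_0=I$ and $Z_j\succeq\bar D_j$. From (5), $\mathcal K(I+\Pi_0/\epsilon)\succeq2\Pi_0$ and $\mathcal K(I)\succeq\gamma(I-\Pi_0)$. Therefore

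$$
\begin{aligned}
Z_{j+1}&\preceq Z_j-\frac{2\epsilon}{m}(Z_j-\bar D_j),\\
\bar D_{j+1}&\preceq\Big(1-\frac\gamma m\Big)\bar D_j+\frac{\epsilon\gamma}{m}(Z_j-\bar D_j).
\end{aligned}\tag{10}
$$

The first line shows that $Z_j\preceq I$. The second line then gives the first bound in (8).

Now suppose that $\gamma\ge4\epsilon$. After collecting terms, all coefficients in (10) are nonnegative. So $\bar D_N$ is bounded by the solution of the corresponding scalar equalities, which is

$$
c(1-\mu_-/m)^N+(1-c)(1-\mu_+/m)^N,\qquad c=\frac{\mu_+-\gamma}{\mu_+-\mu_-}.
$$

Here $\mu_\pm$ are the roots of $(\mu-2\epsilon)(\mu-(1+\epsilon)\gamma)=2\epsilon^2\gamma$. They satisfy $0<\mu_-<2\epsilon$ and $(1+\epsilon)\gamma<\mu_+\le m$.

The number $x=2\epsilon-\mu_-=\mu_+-(1+\epsilon)\gamma$ obeys

$$
x\le\frac{2\epsilon^2\gamma}{(1+\epsilon)(\gamma-2\epsilon)}\le\epsilon g\Big(1+\frac{4\epsilon}\gamma\Big)\le4\epsilon^2.
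$$

Using $2\epsilon=g+\epsilon g$, we get $\mu_-\ge g(1-4\epsilon^2/\gamma)$. Moreover,

$$
c\le\frac{\epsilon\gamma+4\epsilon^2}{(1+\epsilon)(\gamma-2\epsilon)}\le\frac g2\Big(1+\frac{12\epsilon}{\gamma}\Big),
$$

which proves (9). ∎

On a bridgeless graph, (7) shows that the covariance converges no faster than $(1-2\epsilon/m)^m$ per sweep. This is slower than $r^{\mathrm{eff}}_{\mathrm d}$ whenever $s^2\lambda_2>\sigma^2$. Thus [1, Proposition 5], read as a statement about geometric rates, does not extend from linear to quadratic statistics.

**Example 2.** On $K_5$ with $s/\sigma=10$, we have $r^{\mathrm{eff}}_{\mathrm d}\approx0.057$. By (7) and (8), the rate of the covariance is $0.9901$ to four decimal places. The prefactor in (7) is only about $0.003$, so the slow phase is easily hidden by sampling noise.

For later use, (7) implies

$$
\Delta(t)\ge\tfrac12\epsilon\theta\sqrt{n-1}\;e^{-2\epsilon t(1+2/m)}.\tag{11}
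$$

## V. Convergence in Distribution

A Gaussian mixture can have nearly the right covariance and still be singular with respect to the target. To pass from $\Delta(t)$ to $d(t)$, we must control the fluctuations of $D_N$.

### A. A Determinant Inequality

The following negative dependence property plays the role that Liggett's inequality [12] plays for the symmetric exclusion process.

**Proposition 2.** For every fixed $F\succeq0$,

$$
\mathbb E\det(I+FD_N)\le\det(I+F\bar D_N).\tag{12}
$$

**Proof.** Let $S_N=\mathcal T^N(I)$. We show by induction that every matrix $V$ with $m$ rows satisfies

$$
\mathbb E\det(I+V^\intercal M_N^\intercal M_NV)\le\det(I+V^\intercal S_NV).
$$

The choice $V=UF^{1/2}$ then gives (12).

The case $N=0$ is an equality. For $N+1$ updates, condition on $e_1$ and apply the hypothesis to $P_{e_1}V$. The left side is then at most

$$
\frac1m\sum_e\det(I+V^\intercal P_eS_NP_eV)=\frac{\det A}{m}\sum_e\det(I+E_e),
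$$

where

$$
A=I+V^\intercal S_NV,\qquad E_e=A^{-1/2}V^\intercal(P_eS_NP_e-S_N)VA^{-1/2}.
$$

The quadratic form of $P_eS_NP_e-S_N$ vanishes on the hyperplane $u_e^\perp$. Hence $E_e$ has at most one positive and at most one negative eigenvalue, and so $\det(I+E_e)\le1+\operatorname{tr}E_e$.

Since $0\preceq S_{N+1}\preceq S_N$, the average $\bar E=\frac1m\sum_eE_e$ has all its eigenvalues in $(-1,0]$. Thus $1+\operatorname{tr}\bar E\le\det(I+\bar E)$. Finally, $\det A\,\det(I+\bar E)=\det(I+V^\intercal S_{N+1}V)$. ∎

We now drop the index $N$. Take $F=x\bar D$ in (12) and let $x\downarrow0$. The terms of order $1$ and $x$ agree, so the terms of order $x^2$ give

$$
\operatorname{Var}\big(\operatorname{tr}(\bar DD)\big)\le\mathbb E\operatorname{tr}\big((\bar DD)^2\big)\le\Delta^2.\tag{13}
$$

The last step holds because the eigenvalues of $\bar DD$ lie in $[0,1]$.

### B. From Covariance to Total Variation

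**Proposition 3.** We always have $d(t)\ge1-20/\Delta(t)^2$. If $\|D_N\|\to0$ in probability, or if $\Delta(t)\to\infty$, then

$$
d(t)=\operatorname{erf}\big(\Delta(t)/4\big)+o(1).\tag{14}
$$

**Proof.** Under the target, $\xi^\intercal\bar D\xi$ has mean $\operatorname{tr}\bar D$ and variance $2\Delta^2$. Under (2), its mean is $\operatorname{tr}\bar D-\Delta^2$. Its conditional variance given $D$ is at most $2\Delta^2$, so by (13) its variance is at most $3\Delta^2$. Chebyshev's inequality at the midpoint of the two means gives the first claim. It also gives (14) when $\Delta\to\infty$.

By passing to subsequences, it remains to treat the case where $\Delta$ has a finite limit and $\|D\|\to0$ in probability. Choose $\eta\to0$ such that $\|\bar D\|\le\eta$ and the event $\mathcal A=\{\|D\|\le\eta\}$ has probability tending to one.

Let $\ell_D$ be the density of $\mathcal N(0,I-D)$ with respect to $\mathcal N(0,I)$. A Gaussian integral gives, in $L^2(\mathcal N(0,I))$,

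$$
\langle\ell_D,\ell_{D'}\rangle=\det(I-DD')^{-1/2}.
$$

Put $\ell=\mathbb E[1_{\mathcal A}\ell_D]$, and let $D'$ be an independent copy of $D$. On $[0,\eta^2]$ we have $(1-x)^{-1/2}\le1+\kappa x$ with $\kappa=\frac12+o(1)$. Applying (12) first to $D$ and then to $D'$ yields

$$
\langle\ell,\ell\rangle\le\mathbb E\det(I+\kappa DD')\le\det(I+\kappa\bar D^2)\le e^{\kappa\Delta^2}.
$$

The same bound holds for $\langle\ell_{\bar D},\ell_{\bar D}\rangle$.

By (13) and the Cauchy–Schwarz inequality, $\mathbb E[\operatorname{tr}(D\bar D)\mid\mathcal A]=\Delta^2+o(1)$. Jensen's inequality then gives

$$
\langle\ell,\ell_{\bar D}\rangle\ge\mathbb E\big[1_{\mathcal A}e^{\operatorname{tr}(D\bar D)/2}\big]\ge e^{\Delta^2/2}-o(1).
$$

Hence $\ell-\ell_{\bar D}\to0$ in $L^2$. The mixture (2) is therefore within $o(1)$ of $\mathcal N(0,I-\bar D)$ in total variation.

Let $\delta_i\le\eta$ be the eigenvalues of $\bar D$. In an eigenbasis,

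$$
\ln\ell_{\bar D}=-\frac12\sum_i\frac{\delta_i}{1-\delta_i}(\xi_i^2-1)-\frac{\Delta^2}4+o(1).
$$

By Lyapunov's central limit theorem, this is asymptotically $\mathcal N(-\Delta^2/4,\Delta^2/2)$ under the target. Evaluating the total variation distance $\mathbb E(1-\ell_{\bar D})_+$ in the limit gives (14). ∎

**Proposition 4.** In each of the following cases, $\|D_N\|\to0$ in probability:

- (a) $\epsilon\ln^2n\to0$ and $t\ge t_0$.
- (b) For some fixed $\delta>0$, both $\epsilon t\ge\delta\ln n$ and $t\ge(1+\delta)\ln m$.

Parts (a) and (b) are proved in Appendices A and B. The standard estimate for products of random contractions, $\mathbb E\|M_N\|^2\le me^{-\epsilon t}$ (see [13]), becomes useful only after the times that we need to study.

**Proposition 5.** Suppose that $s\ge2\sigma$ and that $\theta$ is bounded away from zero. Then (14) holds uniformly over $t\ge t_0$. If $s/\sigma\le n^{1/5}$, it holds uniformly over all $t\ge0$.

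**Proof.** Take any sequence of times in the stated range, and pass to subsequences. By Proposition 3, we may assume that $\Delta(t)$ is bounded, and it suffices to show that $\|D_N\|\to0$ in probability.

If $s/\sigma>n^{1/5}$, Proposition 4(a) applies. Otherwise (11) gives

$$
\epsilon t\ge\big(\tfrac12-o(1)\big)\ln(\epsilon\sqrt n)\ge\big(\tfrac1{20}-o(1)\big)\ln n.
$$

The assumption $s\ge2\sigma$ means that $\epsilon\le1/9$. Use the first inequality when $\epsilon\ge1/50$, and the second when $\epsilon<1/50$. In both cases

$$
t\ge\big(\tfrac94-o(1)\big)\ln n\ge\big(\tfrac98-o(1)\big)\ln m,
$$

so Proposition 4(b) applies. ∎

## VI. The Threshold

We can now state the main result. Let $t^*$ be the first time at which $\Delta(t)\le1$.

**Proposition 6.** Suppose that $s\ge2\sigma$, and that $\lambda_2$ and $\theta$ are bounded away from zero.

(a) If $s/\sigma\gg n^{1/4}$, then $\sup_{t\ge t_0}d(t)\to0$. This part needs no assumption on $\lambda_2$ or $\theta$.

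(b) If $s/\sigma\sim b\,n^{1/4}$ with $0<b<\infty$, then uniformly over $t\ge t_0$,

$$
\operatorname{erf}\Big(\frac{\theta e^{-gt}}{8b^2}\Big)-o(1)\le d(t)\le\operatorname{erf}\Big(\frac{e^{-gt}}{8b^2}\Big)+o(1).
$$

(c) If $s/\sigma\ll n^{1/4}$, then

$$
\frac{1-o(1)}{2\epsilon}\ln(\epsilon\sqrt n)\le t^*\le\frac{1+o(1)}{g}\ln(\epsilon\sqrt n),\tag{15}
$$

and there is a cutoff at $t^*$ with window $1/\epsilon$. More precisely, for every fixed $x>0$,

$$
\begin{aligned}
d(t)&\ge\operatorname{erf}(e^{x}/4)-o(1)&&\text{for }t\le t^*-x/\epsilon,\\
d(t)&\le\operatorname{erf}(e^{-x}/4)+o(1)&&\text{for }t\ge t^*+x/\epsilon.
\end{aligned}\tag{16}
$$

**Proof.** In case (a), $\epsilon\sqrt n\to0$. For $t\ge t_0$, (8) gives $\Delta(t)\le\sqrt n(\epsilon+n^{-2})\to0$. Propositions 3 and 4(a) complete the argument.

In the remaining cases, $\gamma\ge4\lambda_2/9$ is bounded away from zero.

In case (b), $g\sqrt n\to b^{-2}$ and $\epsilon\ln n\to0$. For $t\ge t_0$ with $gt\le\ln n$, (7) and (9) give

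$$
\frac{\theta e^{-gt}}{2b^2}-o(1)\le\Delta(t)\le\frac{e^{-gt}}{2b^2}+o(1).
$$

For larger $t$, all three quantities are $o(1)$ by monotonicity. The claim follows from Proposition 5.

In case (c), $\epsilon\sqrt n\to\infty$, and the lower bound in (15) follows from (11). For the upper bound, pass to subsequences. If $\epsilon$ is bounded away from zero, use the second bound in (8). If $\epsilon\to0$, use (9). Its last term is negligible because $g^{-1}\ln(\epsilon\sqrt n)\gg\ln n$.

Next, (14) holds uniformly over all $t\ge0$. By Proposition 5, we need only check $t<t_0$ when $s/\sigma>n^{1/5}$. In that case $\epsilon t_0\to0$, so $\Delta(t)\to\infty$ by (11). Now (16) follows from (6) and the definition of $t^*$. ∎

For fixed $s\ge2\sigma$, the proof of (c) uses no lower bound on $\lambda_2$, because $\gamma>\epsilon$. The cutoff (16) therefore occurs on every family with $\theta$ bounded away from zero, including the torus. By (8) and (11),

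$$
\Big(\frac{s^2}{2\sigma^2}+\frac14\Big)\ln n-O(1)\le t^*\le\Big(\frac{s^2}{2\sigma^2}+\frac12\Big)\ln n+O(1).\tag{17}
$$

The choice of graph can thus move the cutoff by at most $\frac14\ln n+O(1)$ sweeps. On well-connected graphs, even this dependence disappears.

**Proposition 7.** If $s\ge2\sigma$ and $\lambda_2/(1+\epsilon\ln n)\to\infty$, then

$$
\sup_{t\ge t_0}\Big|\,d(t)-\operatorname{erf}\Big(\frac{g\sqrt n}{8}e^{-gt}\Big)\Big|\to0.
$$

**Proof.** We have $1-\theta\le2/\lambda_2$ and $\gamma\ge4\lambda_2/9$. The slow terms in (7) and (9) therefore both have prefactor $(1+o(1))g/2$ and exponent

$$
-gt\big(1+O(\epsilon/\lambda_2)+O(1/m)\big).
$$

For $t\ge t_0$ with $gt\le\ln n$, it follows that

$$
\Delta(t)=(1+o(1))\tfrac12g\sqrt n\,e^{-gt}+o(1).
$$

For larger $t$, both sides are $o(1)$. The result follows from Proposition 5. ∎

This proves (1). For fixed parameters, Proposition 7 places the cutoff at the upper end of (17). To leading order, the complete graph is then the slowest case, although it has the best effective rate.

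**Example 3.** Table I lists the three regimes on $K_n$. Above the threshold, about $2n\ln n$ updates suffice for $\tilde{\mathbf X}$. At that time almost every edge variable is still zero.

| Coupling | Behavior of $d(t)$ | Time in sweeps |
|---|---|---|
| $s/\sigma\gg n^{1/4}$ | Falls to zero | At most $(4+o(1))\ln n/n$ |
| $s/\sigma\sim b\,n^{1/4}$ | Stalls at $\operatorname{erf}(1/(8b^2))$ | Decays on the scale $b^2\sqrt n$ |
| $2\le s/\sigma\ll n^{1/4}$ | Cutoff | $g^{-1}\big(\ln(g\sqrt n)+O(1)\big)$ |

*Table I. Convergence of the vertex variables on the complete graph.*

## VII. Recovering the Effective Rate

### A. A Tuned Initialization

The slow term in the covariance can be cancelled by a random start that costs one sweep. Cancelling a slow mode through the initial temperature is known in physics as the strong Mpemba effect [14].

**Proposition 8.** Let $G$ be edge-transitive, with $s^2\lambda_2>\sigma^2$. Let $\mu$ be the unique solution in $(0,2\epsilon)$ of

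$$
\operatorname{tr}\big(H^2(2H-\mu I)^{-1}\big)=m.
$$

Start from independent $\mathcal N(0,v)$ edge variables. If $v=1/(\mu(\sigma^2+2s^2))$, then the covariance errors of $\tilde{\mathbf Y}$ and $\tilde{\mathbf X}$ are $O((r^{\mathrm{eff}}_{\mathrm d})^t)$ as $t\to\infty$. For every other $v\ge0$, both have the slower rate $(1-\mu/m)^m$.

**Proof.** The trace increases from $m/2$ to infinity on $(0,2\epsilon)$, so $\mu$ is well defined.

By edge-transitivity, every function $S$ of $H$ has constant diagonal. On the space of such functions, (4) becomes

$$
\mathcal K(S)=2HS-\tfrac1m\operatorname{tr}(HS)\,H.
$$

This map is self-adjoint with spectrum in $[0,m]$, because $\mathcal T$ is an average of orthogonal projections for the trace inner product. The matrix $F=H(2H-\mu I)^{-1}\succ0$ is an eigenvector, with eigenvalue $\mu<2\epsilon<\gamma$.

By the Cauchy–Schwarz inequality, $(\operatorname{tr}HS)^2\le m\operatorname{tr}(HS^2)$. On the codimension-one subspace $\{S\Pi_0=0\}$, we therefore have

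$$
\operatorname{tr}(S\,\mathcal K(S))\ge\operatorname{tr}(HS^2)\ge\gamma\|S\|_{\mathrm F}^2.
$$

By the Courant–Fischer theorem, $\mu$ is simple and all other eigenvalues are at least $\gamma$.

Put $v'=v(\sigma^2+2s^2)$. After $N$ updates, $I-\operatorname{Cov}(z)=\mathcal T^N(I-v'H)$. Since $H=\mathcal K(I)$, the inner product of $I-v'H$ with $F$ is $(1-v'\mu)\operatorname{tr}F$. This vanishes exactly at the stated value of $v$. For any other value, the slow mode is present in the covariance of $\tilde{\mathbf X}$, because $U^\intercal FU\ne0$. ∎

Comparing with (8) shows that $g\le\mu<2\epsilon$. The tuned variance thus lies between $1/(2\sigma^2)$ and $(1+\epsilon)/(2\sigma^2)$. At strong coupling, it is about half the variance of the dual edge factor.

### B. Time Averages

Run the sampler in stationarity. For a nonconstant square-integrable statistic $f$ of $\tilde{\mathbf X}$, define its autocorrelation time in sweeps as

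$$
\tau(f)=\frac1m\sum_{j\ge0}\operatorname{Corr}\big(f(\tilde{\mathbf X}^{(0)}),f(\tilde{\mathbf X}^{(j)})\big),
$$

where $j$ counts updates. The next statement follows from Amit's method of Hermite expansions [3].

**Proposition 9.** On every graph, $\max_f\tau(f)=1/\gamma$.

**Proof.** Identify the Hermite polynomials of degree $k\ge1$ in $z$ with symmetric $k$-tensors. An update of $e$ acts on them as $P_e^{\otimes k}$, and the components of $f$ satisfy $f_k=\Pi^{\otimes k}f_k$. Since $P_e^{\otimes k}\preceq P_e\otimes I$,

$$
L_k=\sum_e(I-P_e^{\otimes k})\succeq H\otimes I.
$$

Summing the geometric series gives

$$
\tau(f)\operatorname{Var}(f)=\sum_k\langle f_k,L_k^{-1}f_k\rangle\le\sum_k\langle f_k,(H^{-1}\otimes I)f_k\rangle\le\frac{\operatorname{Var}(f)}{\gamma}.
$$

Equality holds for the linear statistic along an eigenvector of $H$ with eigenvalue $\gamma$. ∎

The algebraic connectivity therefore controls the variance of long time averages at every coupling strength, including those at which it has little effect on the burn-in.

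## VIII. Future Work

Several questions remain open.

- The condition $s\ge2\sigma$ places the cutoff after the time $\ln m$ needed to update every edge. We do not know whether (1) holds for weaker coupling.
- Our total variation results concern the start at the mode. Proposition 8 controls only second moments, and the threshold for the tuned start is unknown.
- In non-homogeneous models, the cycle space need not be an eigenspace of $H$. Proposition 2 remains valid, but the bounds of Section IV need a replacement.

## IX. Conclusion

For the dual Gibbs sampler started at the mode on an expander with $\theta$ bounded away from zero, the burn-in of the vertex variables changes at $s/\sigma=n^{1/4}$. Above this value, the effective rate gives a valid burn-in. Below it, for $s\ge2\sigma$, the variance deficit left by the cycle space is detectable and forces a cutoff on the slow time scale. On well-connected graphs, the distance to the target follows the single curve (1). The effective rate still determines the largest autocorrelation time, and on edge-transitive graphs it applies to the covariance after a tuned start.

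## Appendix A: Proof of Proposition 4(a)

We first show that $W_j$ stays close to the cut space, and then use the contraction available there.

*Step 1: the total load on an edge.* Let $A_e=\frac1m\sum_{j\ge0}|W_j^\intercal u_e|^2$. Telescoping the second identity in (5) gives

$$
\frac1m\sum_{j\ge0}\mathcal T^j(I)\preceq\tfrac12(I+H^{-1}).
$$

Since $W_iW_i^\intercal\preceq I$, for every $i$ we have

$$
\mathbb E_i\,\frac1m\sum_{j\ge i}|W_j^\intercal u_e|^2=\frac1m\sum_{j\ge0}u_e^\intercal\mathcal T^j(W_iW_i^\intercal)u_e\le1.
$$

Expand $A_e^k$ over ordered indices and condition successively, as in Khasminskii's lemma. This gives $\mathbb EA_e^k\le k!$, and hence $\mathbb Ee^{A_e/2}\le2$. So $\max_eA_e\le4\ln m$ with probability at least $1-2/m$.

*Step 2: the cycle component.* Let $c_e$ be column $e$ of $\Pi_0$, and put $C_j=\epsilon^{-1/2}\Pi_0W_j$. Since $\Pi_0u_e=\sqrt\epsilon\,c_e$,

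$$
C_0=0,\qquad C_j=C_{j-1}-c_{e_j}w_j^\intercal,\qquad \mathbb E_{j-1}c_{e_j}w_j^\intercal=\frac\epsilon mC_{j-1}.
$$

Thus $Q_j=\sum_{i\le j}(c_{e_i}w_i^\intercal-\frac\epsilon mC_{i-1})$ is a martingale, and

$$
C_j=(1-\epsilon/m)C_{j-1}-(Q_j-Q_{j-1}).
$$

Summation by parts gives $\|C_j\|\le2\max_{i\le j}\|Q_i\|$.

With $c=c_{e_j}$ and $w=w_j$, define

$$
\Xi_j=\frac14\begin{pmatrix}0&cw^\intercal\\wc^\intercal&-ww^\intercal\end{pmatrix},\qquad
\Gamma_j=\frac14\begin{pmatrix}\frac12|w|^2cc^\intercal&cw^\intercal\\wc^\intercal&0\end{pmatrix}.
$$

Because $|c|,|w|\le1$, we have $\|\Xi_j\|\le\frac12$ and $\Xi_j^2\preceq\frac18\operatorname{diag}(|w|^2cc^\intercal,2ww^\intercal)$. Therefore

$$
e^{\Xi_j}\preceq I+\Xi_j+\Xi_j^2\preceq I+\Gamma_j,\qquad \ln\mathbb E_{j-1}e^{\Xi_j}\preceq\mathbb E_{j-1}\Gamma_j.
$$

We now use Tropp's supermartingale method [15]. It rests on the following consequence of Lieb's theorem: for a fixed symmetric $A$ and a random symmetric $\Xi$,

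$$
\mathbb E\operatorname{tr}e^{A+\Xi}\le\operatorname{tr}\exp(A+\ln\mathbb Ee^\Xi).
$$

It follows that $\operatorname{tr}\exp\sum_{i\le j}(\Xi_i-\mathbb E_{i-1}\Gamma_i)$ is a nonnegative supermartingale with initial value at most $2m$. With probability at least $1-2/m$, it never exceeds $m^2$.

The exponent equals

$$
\frac14\begin{pmatrix}0&Q_j\\Q_j^\intercal&0\end{pmatrix}
-\operatorname{diag}\Big(\frac1{8m}\sum_e\sum_{i<j}|W_i^\intercal u_e|^2c_ec_e^\intercal,\ \frac14\sum_{i\le j}w_iw_i^\intercal\Big).
$$

Here $\sum_ec_ec_e^\intercal=\Pi_0$, and $\sum_iw_iw_i^\intercal\preceq I$ by (3). On the event of Step 1, the subtracted matrix therefore has norm at most $\frac12\ln m$. On both events, $\|Q_j\|\le10\ln m$ for all $j$. Hence, with probability at least $1-4/m$,

$$
\sup_j\|\Pi_0W_j\|^2\le400\,\epsilon\ln^2m=o(1).\tag{18}
$$

*Step 3: the large eigenvalues.* Fix $\eta>0$. Let $T_j=W_jW_j^\intercal$, and let $F_j$ be the positive part of $T_j-\eta I$. Since $P_eT_jP_e\preceq\eta I+P_eF_jP_e$,

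$$
\mathbb E_j\operatorname{tr}F_{j+1}\le\operatorname{tr}F_j-\tfrac1m\operatorname{tr}(HF_j).
$$

Suppose that $\|\Pi_0W_j\|^2\le\eta/4$. A unit eigenvector $v$ of $T_j$ with eigenvalue above $\eta$ satisfies $\eta vv^\intercal\preceq T_j$, so $|\Pi_0v|^2\le1/4$. Hence $v^\intercal Hv\ge3\gamma/4$, and $\operatorname{tr}(HF_j)\ge\frac34\gamma\operatorname{tr}F_j$.

Let $\mathcal G$ be the event that $\|\Pi_0W_j\|^2\le\eta/4$ for all $j<N$. Iterating gives

$$
\mathbb E[1_{\mathcal G}\operatorname{tr}F_N]\le ne^{-3\gamma t/4}\le n^{-1/2}.
$$

By (18), $\mathbb P(\mathcal G)\to1$. Since $\|D_N\|\le\eta+\operatorname{tr}F_N$ and $\eta$ is arbitrary, the claim follows. ∎

## Appendix B: Proof of Proposition 4(b)

We first show that the decrements in (3) become small, and then apply an exponential potential.

*Step 1: small decrements.* For a unit vector $v$, the numbers $x_e=(u_e^\intercal v)^2\in[0,1]$ have sum at least $\epsilon$. For an integer $k\ge1$, the function $\phi(x)=1-(1-x)^k$ is increasing and concave on $[0,1]$, with $\phi(0)=0$. Hence $\sum_e\phi(x_e)\ge\phi(\epsilon)$, which means that

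$$
\frac1m\sum_e|P_ev|^{2k}\le1-\frac{\phi(\epsilon)}m.
$$

Iterating gives $\mathbb E|M_jv|^{2k}\le e^{-\phi(\epsilon)j/m}$.

Fix $a\in(0,1)$ with $(1-a)^2(1+\delta)>1$. Take $k=\lceil\epsilon^{-1}\ln(1/a)\rceil$, so that $\phi(\epsilon)\ge1-a$. Let $\omega=(\ln m)^{-2}$, and call an index $j$ *good* if $\max_e|W_j^\intercal u_e|^2\le\omega$.

We have $|W_j^\intercal u_e|\le|M_j^\intercal u_e|$, and $M_j^\intercal$ has the law of $M_j$. For $j\ge(1-a)N$, Markov's inequality gives

$$
\mathbb P(j\text{ is not good})\le m\,\omega^{-k}e^{-(1-a)^2t}.
$$

This tends to zero, since $t\ge(1+\delta)\ln m$ and $k\ln(1/\omega)=O(\epsilon^{-1}\ln\ln m)=o(t)$. By Markov's inequality again, with probability tending to one at least $aN/2$ of the indices $j<N$ are good.

*Step 2: the potential.* Fix $\eta>0$, and let $\Phi_j=\operatorname{tr}e^{D_j/\omega}$. This sequence is nonincreasing by (3).

If $j$ is good, then $w=w_{j+1}$ satisfies $e^{-ww^\intercal/\omega}\preceq I-ww^\intercal/(2\omega)$. The Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric matrices, together with (3) and $H\succeq\epsilon I$, yields

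$$
\mathbb E_j\Phi_{j+1}\le\Phi_j-\frac{\epsilon}{2\omega m}\operatorname{tr}\big(D_je^{D_j/\omega}\big).
$$

Suppose also that $\|D_j\|\ge2\eta$. For large $n$, the eigenvalues below $\eta$ contribute at most $ne^{\eta/\omega}\le\Phi_j/2$ to $\Phi_j$. The last trace is then at least $\eta\Phi_j/2$.

Let $\nu_j$ count the good indices $i<j$ with $\|D_i\|\ge2\eta$. We have shown that

$$
\Phi_j\exp\Big(\frac{\epsilon\eta\,\nu_j}{4\omega m}\Big)
$$

is a supermartingale. Its initial value is at most $ne^{1/\omega}$, and $\Phi_j\ge1$.

If $\|D_N\|\ge2\eta$, then by monotonicity $\nu_N$ counts every good index below $N$. Therefore

$$
\mathbb P(\|D_N\|\ge2\eta)\le o(1)+n\exp\Big(\frac{1-a\eta\epsilon t/8}{\omega}\Big)\to0.
$$

This completes the proof. ∎
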